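# The Critical Uncertainty of Cost-Constrained Planning: When Finitely Many Thresholds Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for constrained Markov decision processes (CMDPs), such as Threshold UCT, carry a cost threshold along the run and update it using Pareto curves of an estimated model. To be safe in the true environment, a planner should respect the constraint for all transition probabilities within their confidence intervals. We determine exactly how wide these intervals can be before safe and optimal planning becomes impossible.

Let $\theta$ bound the ratio of the endpoints of each interval, and let $\kappa\ge1$ be the ratio between the cost and reward discount factors. Suppose the probabilities may vary along the run. If $\theta\le\kappa$, every achievable trade-off is attained by a controller whose threshold takes finitely many values, and achievability is decidable. If $\theta>\kappa$, achievability is undecidable, and there is a single instance on which no online planner is both safe and optimal. If the probabilities are unknown but fixed, the critical ratio drops from $\kappa$ to $1$. For varying probabilities, we also locate the critical ratio for any number of constraints.

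## 1 Introduction

**Safe planning with estimated dynamics.** In a CMDP, an agent maximizes its expected payoff subject to a bound $\Delta$ on its expected cost (Altman 1999). Threshold UCT (T-UCT), due to Kurečka et al. (2024), approaches the problem online. It propagates cost-payoff Pareto curves through a search tree and uses them to divide the threshold among the outcomes of each action. Rewards and costs have separate discount factors $\gamma_r$ and $\gamma_c$.

The update is sound for the *estimated* transition probabilities. In the true environment, the guarantee is asymptotic and allows an error $\varepsilon$. The usual way to remove such an error is to replace each estimate by an interval and plan for the worst case.

**Key requirements of an exact planner.** An exact planner for the interval model has to recognize achievable cost-payoff pairs, and it has to compute the actions that achieve them. Ideally, it would also store only finitely many points of the Pareto curves. We ask when these requirements can be met.

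**Limitations of previous approaches.** Constraints and uncertainty are each well understood in isolation. With known probabilities, ultimately stationary policies suffice and achievability is decidable, even with several discount factors (Feinberg and Shwartz 1995; Chatterjee, Forejt, and Wojtczak 2013). Without constraints, interval uncertainty is handled by robust dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005), and the exact problem is solvable in polynomial time (Suilen and Pérez 2026).

In combination, the probabilities that are worst for the cost differ from those that are worst for the payoff, and neither theory applies. The hardness results of Hahn et al. (2017) and Kitamura et al. (2026) allow an unbounded number of objectives. The weighted-sum iteration of Hahn et al. uses one adversary for the whole sum, so it does not decide the problem with separate worst cases.

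**Our contributions.** Let $\kappa=\max\{\gamma_c/\gamma_r,\gamma_r/\gamma_c\}$, and let the upper endpoint of each interval be at most $\theta$ times the lower one. We classify the infinite-horizon problem with one constraint for all rational $\gamma_r,\gamma_c\in(0,1)$ and $\theta\ge1$.

| Probabilities | $\theta=1$ | $1<\theta\le\kappa$ | $\theta>\kappa$ |
|---|---|---|---|
| may vary along the run | decidable | decidable | undecidable |
| unknown but fixed | decidable | undecidable | undecidable |

In the first row, the three requirements above hold or fail together. For estimates with relative error $\pm\varepsilon$, they hold exactly when
$$\varepsilon\le\frac{|\gamma_c-\gamma_r|}{\gamma_c+\gamma_r}.$$
Our central result is the existence of finite controllers up to and including this critical value. For many constraints, the critical ratio is the smallest ratio between two of the discount factors.

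**Further related work.** Brenguier and Forejt (2016) prove decidability of two-objective turn-based games with a common discount factor by studying accumulation points of Pareto curves. Our positive proof also studies accumulation. Their theorem does not cover our model, in which the adversary's move is hidden. Controllers that randomize among Pareto vertices appear in Chen et al. (2013). We also use the lattice methods of Topkis (1978) and Lovász (1983).

Suilen and Pérez (2026) prove undecidability when uncertainty is coupled across states. Ours is independent across state-action pairs. Our lower bounds borrow three ideas:

- the arithmetic encoding of counter machines (Conway 1972);
- computation by value iteration up to a common offset (Balaji et al. 2019);
- encoding a sequence in differences of values and summing it with a geometric gadget (Piribauer and Baier 2023).

One reduction passes through the two-environment MDPs of Raskin and Sankur (2014).

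## 2 Preliminaries

**Definition 1.** An *interval CMDP* consists of:

- a finite set $\mathcal S$ of states, with an initial state $s_0$;
- a finite nonempty set $\mathcal A(s)$ of actions for each state;
- rational bounds $0\le\delta^-(t\mid s,a)\le\delta^+(t\mid s,a)\le1$, such that the set $U(s,a)$ of distributions on $\mathcal S$ between the bounds is nonempty;
- rational rewards $r(s,a,t)$ and costs $c(s,a,t)$.

It is *$\theta$-narrow* if $\delta^+\le\theta\delta^-$. All members of $U(s,a)$ then have the same support, whose elements are the *successors* of $(s,a)$.

**Dynamics.** A *policy* $\pi$ maps histories of states and actions to distributions over actions. An *adaptive nature* $\nu$ maps a history ending in $s$, together with the action $a$ just played, to a member of $U(s,a)$. The next state is drawn from that distribution. A *static nature*, or *kernel*, depends only on $(s,a)$. The agent does not see nature's choice.

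We sometimes describe policies using private random memory. Conditioning on the history gives an ordinary policy with the same law against every nature.

**Problem statement.** Fix rational $\gamma_r,\gamma_c\in(0,1)$ and one of the two classes of natures. Put
$$\mathit{Payoff}_\pi=\inf_\nu\mathbb E^{\pi,\nu}\sum_{i\ge0}\gamma_r^i\,r(s_i,a_i,s_{i+1}),\qquad \mathit{Cost}_\pi=\sup_\nu\mathbb E^{\pi,\nu}\sum_{i\ge0}\gamma_c^i\,c(s_i,a_i,s_{i+1}).$$
A vector $(\Delta,\rho)$ is *achievable* if some $\pi$ has $\mathit{Cost}_\pi\le\Delta$ and $\mathit{Payoff}_\pi\ge\rho$. The *achievability problem* asks this for a given interval CMDP and a rational vector. Signs are immaterial, since adding a constant to all rewards or all costs only translates the achievable set.

An *online planner* is an algorithm with fair coins and unbounded memory that, after each observed state, outputs an action with probability one. It has no time limit and may be tailored to the instance. It is *exact for $\Delta$* if its policy maximizes $\mathit{Payoff}_\pi$ subject to $\mathit{Cost}_\pi\le\Delta$.

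## 3 Threshold Controllers

Nature is adaptive unless stated otherwise.

**Pareto sets.** Write $(x',y')\preceq(x,y)$ if $x'\ge x$ and $y'\le y$. The set $P(s)$ of vectors achievable from $s$ is closed and convex (Lemma 1). Hence
$$P(s)=\{(x,y): x\ge\underline x_s,\ y\le f_s(x)\},$$
where $\underline x_s$ is the least achievable cost. The *Pareto curve* $f_s$ is continuous, concave, nondecreasing and eventually constant.

**Bellman equations for Pareto sets.** For a vector $z$ indexed by the successors of $(s,a)$, define
$$C_{s,a}(z)=\max_{q\in U(s,a)}\sum_t q_t\big(c(s,a,t)+\gamma_cz_t\big),\qquad R_{s,a}(z)=\min_{p\in U(s,a)}\sum_t p_t\big(r(s,a,t)+\gamma_rz_t\big).$$
Write $f(z)=(f_t(z_t))_t$. Then $P(s)$ is the downward $\preceq$-closure of the convex hull of the points
$$\big(C_{s,a}(z),\,R_{s,a}(f(z))\big),\qquad a\in\mathcal A(s),\ z\ge\underline x.\tag{1}$$

**Threshold update.** T-UCT keeps its threshold at least as large as the expected sum of the next cost and the discounted next threshold. The following definition requires this for all admissible probabilities, and requires the analogous inequality for the payoff.

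**Definition 2.** A *finite threshold controller* has finitely many nodes. A node $v$ carries a state $s$, an action $a\in\mathcal A(s)$, a threshold $x_v$ and a promised payoff $y_v$. For each successor $t$, it also carries a distribution over nodes with state $t$. If $(\hat x_t,\hat y_t)$ denotes the mean threshold and promise under this distribution, we require
$$x_v\ge C_{s,a}(\hat x),\qquad y_v\le R_{s,a}(\hat y).\tag{2}$$
The controller *certifies* $(\Delta,\rho)$ if some distribution over nodes with state $s_0$ has mean $\succeq(\Delta,\rho)$.

The controller plays the action of its current node, observes $t$, and samples the next node. By (2), the discounted cost so far plus the discounted current threshold is a bounded supermartingale against every nature. The corresponding payoff process is a bounded submartingale. Thus certified vectors are achieved.

**Theoretical analysis.** Our main result is the following. All proofs are in the Appendix.

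**Theorem 1.** *Fix rational $\gamma_r,\gamma_c\in(0,1)$ and $\theta\ge1$. For the class of $\theta$-narrow interval CMDPs with adaptive nature, the following are equivalent.*

*(a) $\theta\le\kappa$.*

*(b) Every achievable vector is certified by a finite threshold controller.*

*(c) Achievability is decidable.*

*(d) Every instance has an exact online planner for every feasible rational $\Delta$.*

*If $\theta>\kappa$, achievability is co-r.e.-complete.*

To see why $\kappa$ appears, suppose $\gamma_c\ge\gamma_r$ and consider the exchange rate between cost and payoff. A transition to $t$ multiplies this rate by $\gamma_cq_t/(\gamma_rp_t)$, where $q$ and $p$ are the two worst-case distributions. For $\theta\le\kappa$ the rate can never fall. For $\theta>\kappa$ it can move in both directions and serve as a counter.

The delicate case is $\theta=\kappa$, where the rate might rise forever by ever smaller amounts. We exclude this by showing that the slopes of Pareto curves cannot accumulate from below.

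A static nature is weaker than an adaptive one, yet planning against it is harder.

**Theorem 2.** *Fix rational $\gamma_r,\gamma_c\in(0,1)$ and $\theta\ge1$. With static nature, achievability for $\theta$-narrow interval CMDPs is decidable if and only if $\theta=1$.*

Finally, consider $k\ge2$ objectives, each with its own threshold and its own worst case. Let their discount factors be rationals $\gamma_1,\dots,\gamma_k\in(0,1)$, and put $\kappa=\min_{i\ne j}\max\{\gamma_i/\gamma_j,\gamma_j/\gamma_i\}$.

**Theorem 3.** *Let nature be adaptive, and let each $U(s,a)$ be a rational polytope of distributions with $p\le\theta q$ for all $p,q\in U(s,a)$.*

*If $\theta<\kappa$, every achievable vector is achieved by a policy that is deterministic and stationary from some step on, and achievability is decidable. If $\theta>\kappa$, achievability is undecidable, already for intervals.*

## 4 Conclusion and Future Work

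With one constraint and adaptive nature, exact planning is always possible precisely when the uncertainty in a single step does not exceed the ratio of the discount factors. In that range, finitely many thresholds suffice. Outside it, unlimited computation does not.

The negative results concern exact optimality over an infinite horizon. They leave room for finite-horizon planning and for approximate guarantees such as that of T-UCT. Two questions remain open. Our proof gives no explicit bound on the size of the controller. Also, the case $\theta=\kappa$ is settled here only for intervals and one constraint.

## A Appendix

### A.1 Basic Properties

We use two facts about the ordered field of reals (Tarski 1951). Its first-order theory is decidable, and every nonempty set definable with rational coefficients contains a point with algebraic coordinates.

**Lemma 1.** *For either class of natures and any number of objectives, the achievable set is closed and convex, and non-achievability is semi-decidable. For adaptive nature, $P(s)$ is described by (1).*

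*Proof.* Truncating at horizon $T$ changes each worst-case value by at most a computable $\varepsilon_T\to0$, uniformly in $\pi$. The truncated values are continuous, first-order definable functions of finitely many action probabilities. Thus the full values are continuous on the compact product space of policies, which gives closedness.

It also follows that the margin
$$\max_\pi\min\{\Delta-\mathit{Cost}_\pi,\ \mathit{Payoff}_\pi-\rho\}$$
is attained and can be computed to any precision. It is negative exactly for non-achievable vectors. Convexity follows by tossing an initial coin between two policies. The same arguments apply to more objectives and to polytopes.

An adaptive nature chooses independently at different histories. For $h$ ending in $s$, therefore,
$$\mathit{Cost}_\pi(h)=\sum_a\pi(a\mid h)\,C_{s,a}\big((\mathit{Cost}_\pi(hat))_t\big),$$
and similarly for the payoff. So every point (1) is achievable, and the vector of every policy is $\preceq$ a convex combination of such points. ∎

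### A.2 Finite Controllers for $\theta\le\kappa$

Replacing $(r,c,\gamma_r,\gamma_c)$ by $(-c,-r,\gamma_c,\gamma_r)$ exchanges the objectives and maps controllers to controllers. We may thus assume $\theta\gamma_r\le\gamma_c$.

For $\lambda>0$, define
$$\varphi_s^\lambda(x)=f_s(x)-\lambda x,\qquad L_{s,a}^\lambda(z)=R_{s,a}(f(z))-\lambda C_{s,a}(z).$$
Let $G_s(\lambda)=\max\varphi_s^\lambda$, and let $x_s(\lambda)$ be the *largest* maximizer. By (1),
$$G_s(\lambda)=\max_a\sup_{z\ge\underline x}L^\lambda_{s,a}(z).$$
We omit the subscripts $s,a$ when they are fixed. The assumption on $\theta$ enters through the following inequality.

**Lemma 2.** *If $\underline x\le z\le z'$, there is $p\in U(s,a)$ such that*
$$L^\lambda(z')-L^\lambda(z)\le\gamma_r\sum_tp_t\big(\varphi_t^\lambda(z'_t)-\varphi_t^\lambda(z_t)\big).$$

*Proof.* Let $p$ attain $R(f(z))$ and let $q$ attain $C(z)$. Then
$$R(f(z'))-R(f(z))\le\gamma_r\sum_tp_t\big(f_t(z'_t)-f_t(z_t)\big).$$
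Since $\gamma_cq_t\ge\gamma_r\theta q_t\ge\gamma_rp_t$, we also have
$$C(z')-C(z)\ge\gamma_c\sum_tq_t(z'_t-z_t)\ge\gamma_r\sum_tp_t(z'_t-z_t).$$
Subtract $\lambda$ times the second inequality from the first. ∎

**Lemma 3.** *(i) $L^\lambda$ attains its maximum, and every maximizer satisfies $z_t\le x_t(\lambda)$ for all $t$.*

*(ii) The one-sided derivatives of all $f_s$ are bounded by some $\Lambda<\infty$.*

*Proof.* (i) Given $z'$, put $z_t=\min\{z'_t,x_t(\lambda)\}$. If $z\ne z'$, Lemma 2 gives $L^\lambda(z')<L^\lambda(z)$, because every $p_t$ is positive. On the remaining compact box, $L^\lambda$ is continuous.

(ii) The point (1) with $z=\underline x$ is achievable. So either $C_{s,a}(\underline x)>\underline x_s$, or equality holds and $R_{s,a}(f(\underline x))\le f_s(\underline x_s)$. For large $\Lambda$, therefore, $L^\Lambda_{s,a}(\underline x)\le\varphi^\Lambda_s(\underline x_s)$ for all $s,a$.

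Put $g=\max_s\big(G_s(\Lambda)-\varphi_s^\Lambda(\underline x_s)\big)\ge0$. Lemma 2 with $z=\underline x$ yields $g\le\gamma_rg$, so $g=0$. Thus $\underline x_s$ maximizes $\varphi_s^\Lambda$, and concavity gives the claim. ∎

The next lemma uses the interval form of $U(s,a)$.

**Lemma 4.** *If $z$ maximizes $L^\lambda$ and $0<\lambda'<\lambda$, then $L^{\lambda'}$ has a maximizer that is coordinatewise at least $z$.*

*Proof.* The largest mass that a member of $U(s,a)$ gives to a set $B$ is
$$F(B)=\delta^-(B)+\min\{\delta^+(B)-\delta^-(B),\ 1-\delta^-(\mathcal S)\}.$$
This is an additive function plus a concave function of a nonnegative additive function, so it is submodular.

Given $w\ge0$, start from $\delta^-$ and distribute the remaining mass in decreasing order of $w_t$. This maximizes the mass of all upper level sets of $w$ at once. Hence
$$\max_{q\in U(s,a)}q\cdot w=\int_0^\infty F(\{t:w_t>\tau\})\,d\tau.$$
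The coordinatewise maximum $\vee$ and minimum $\wedge$ correspond to unions and intersections of level sets. So $w\mapsto\max_qq\cdot w$ is submodular for $w\ge0$, and for all $w$ by adding a constant. Consequently $w\mapsto\min_pp\cdot w$ is supermodular.

Both properties survive nondecreasing changes of the individual coordinates. Thus $L^{\lambda'}$ is supermodular. If $z'$ maximizes $L^{\lambda'}$, then
$$\begin{aligned}L^{\lambda'}(z\vee z')-L^{\lambda'}(z')&\ge L^{\lambda'}(z)-L^{\lambda'}(z\wedge z')\\&=L^\lambda(z)-L^\lambda(z\wedge z')+(\lambda-\lambda')\big(C(z)-C(z\wedge z')\big)\ge0.\end{aligned}$$
So $z\vee z'$ is the required maximizer. ∎

We now show that slopes cannot accumulate from below.

**Lemma 5.** *For every $\lambda>0$ there is $\varepsilon>0$ such that no one-sided derivative of any $f_s$ lies in $(\lambda-\varepsilon,\lambda)$.*

*Proof.* The right derivative of $f_s$ at $x_s(\lambda)$ is at most $\lambda$. Call $\lambda$ *bad* if equality holds for some $s$. By concavity, the conclusion holds for every $\lambda$ that is not bad.

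Suppose bad values exist. They are one-sided derivatives, so their supremum $\lambda$ is finite. This supremum is itself bad, since otherwise an interval $(\lambda-\varepsilon,\lambda]$ would contain no bad value. For small $u>0$, put
$$g(u)=\max_t\big(G_t(\lambda-u)-\varphi_t^{\lambda-u}(x_t(\lambda))\big)\ge0.$$
We will show that $g(u)\le\gamma_rg(u)$.

Fix $(s,a)$. Let $z$ be a maximizer of $L^\lambda$ with the largest coordinate sum. By Lemma 4, choose maximizers $z^u\ge z$ of $L^{\lambda-u}$. They are bounded by Lemma 3(i). Any limit point as $u\downarrow0$ maximizes $L^\lambda$ and is at least $z$. Hence $z^u\to z$.

Let $B=\{t:z_t=x_t(\lambda)\}$. We claim that for $t\notin B$, the curve $f_t$ is affine on a right neighborhood of $z_t$. Indeed, $z_t<x_t(\lambda)$, so the right derivative $\sigma$ at $z_t$ is at least $\lambda$, and $z_t$ maximizes $\varphi_t^\sigma$.

- If $\sigma=\lambda$, then $z_t<x_t(\sigma)$ directly.
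- If $\sigma>\lambda$, then $\sigma$ is not bad, so again $z_t<x_t(\sigma)$.

In both cases $f_t$ is affine on $[z_t,x_t(\sigma)]$.

Consider small vectors $e\ge0$ that vanish on $B$. By the claim, $e\mapsto L^\lambda(z+e)$ is a minimum of finitely many affine functions. By the choice of $z$, its only maximizer is $e=0$. Therefore
$$L^\lambda(z+e)\le L^\lambda(z)-\eta\|e\|_\infty$$
for some $\eta>0$. As $C$ is 1-Lipschitz in this norm, for $u\le\eta$ we obtain
$$L^{\lambda-u}(z+e)\le L^{\lambda-u}(z).$$

Take $e=z^u-z$ outside $B$, and apply Lemma 2 to $z+e\le z^u$. Only the coordinates in $B$ contribute, and each of their differences is at most $g(u)$. For small $u$ this gives
$$\max L^{\lambda-u}=L^{\lambda-u}(z^u)\le L^{\lambda-u}(z)+\gamma_rg(u).\tag{3}$$

Moreover, for small $u$,
$$L^{\lambda-u}(z)\le\varphi_s^{\lambda-u}(x_s(\lambda)).\tag{4}$$
If $L^\lambda(z)<G_s(\lambda)$, this holds by continuity. Otherwise $C(z)$ maximizes $\varphi_s^\lambda$, so $C(z)\le x_s(\lambda)$. The two sides of (4) are then $G_s(\lambda)+uC(z)$ and $G_s(\lambda)+ux_s(\lambda)$.

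Combining (3) and (4) over the finitely many pairs $(s,a)$ yields $g(u)\le\gamma_rg(u)$, so $g(u)=0$ for small $u$. Thus every $x_s(\lambda)$ maximizes $\varphi_s^{\lambda-u}$, and the right derivative there is at most $\lambda-u$. This contradicts the badness of $\lambda$. ∎

**Lemma 6.** *Every achievable vector is certified by a finite threshold controller.*

*Proof.* Call the extreme points of $P(s)$ its *vertices*, and let $\overline x_s$ be the least maximizer of $f_s$. The vertices lie on the graph of $f_s$ over $[\underline x_s,\overline x_s]$ and are $\preceq$-maximal. Every point of this graph is a convex combination of at most two vertices. If its abscissa is at most $x_s(\lambda)$, so are theirs, because the point above $x_s(\lambda)$ is a vertex.

For a vertex $v=(x,f_s(x))$, let $\sigma(v)$ be the left derivative of $f_s$ at $x$. Put $\sigma(v)=\Lambda+1$ if $x=\underline x_s$. Then $v$ lies on a supporting line of slope $\sigma(v)$, so at most two vertices of $P(s)$ share a value of $\sigma$.

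We first build a possibly infinite controller with one node for each state and vertex. By maximality and extremality, $v$ equals a point (1) for some $a$ and $z$. We may take $z\le\overline x$, since lowering $z_t$ to $\overline x_t$ preserves $f(z)$. Let $v$ play $a$. After observing $t$, let it move to a mixture of at most two vertices with mean $(z_t,f_t(z_t))$. Then (2) holds.

The slope $\sigma$ never decreases along a move. This is trivial if $\sigma(v)=0$. Otherwise $z$ maximizes $L^{\sigma(v)}$, so $z_t\le x_t(\sigma(v))$ by Lemma 3(i). The next vertex also has abscissa at most $x_t(\sigma(v))$, and hence slope at least $\sigma(v)$.

An infinite path of distinct nodes would give a bounded nondecreasing sequence of slopes with infinitely many values. This contradicts Lemma 5. Each node has finitely many successors, so by König's lemma only finitely many nodes are reachable from it.

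Finally, every achievable vector is $\preceq$ a mixture of two vertices of $P(s_0)$. Keep the nodes reachable from these two. ∎

### A.3 Hardness for $\theta>\kappa$

We first show that the two worst cases can be prescribed.

**Lemma 7.** *Let $\delta_r,\delta_c$ be rational kernels on the same states and actions, with corresponding entries within a factor $\theta$. Let $r,c$ be rational rewards and costs. One can compute a $\theta$-narrow interval CMDP such that, for every $\pi$ and both classes of natures, $\mathit{Payoff}_\pi$ is the expected discounted $r$ under $\delta_r$, and $\mathit{Cost}_\pi$ is the expected discounted $c$ under $\delta_c$.*

*Proof.* Take the intervals with endpoints $\delta_r$ and $\delta_c$. In a fixed row $(s,a)$, let $\epsilon_t$ be the sign of $\delta_c(t)-\delta_r(t)$. Add $M(\epsilon_t-\epsilon\cdot\delta_r)$ to the reward of outcome $t$, and add $M(\epsilon_t-\epsilon\cdot\delta_c)$ to its cost. Under $p\in U(s,a)$, these additions have means $M\|p-\delta_r\|_1$ and $-M\|p-\delta_c\|_1$.

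Let $V(h)$ be the original payoff of $\pi$ from $h$ under $\delta_r$, and take $M\ge\max|r|/(1-\gamma_r)$. Replacing $\delta_r$ by $p$ lowers the mean of $r(s,a,t)+\gamma_rV(hat)$ by at most $M\|p-\delta_r\|_1$. The addition repays this loss.

So the modified discounted reward so far, plus the discounted $V$, is a bounded submartingale against every nature. Under $\delta_r$ it is a martingale. This proves the payoff claim. The cost claim is symmetric once $M\ge\max|c|/(1-\gamma_c)$. ∎

A *Conway map* consists of a modulus $m\ge2$, positive integers $e_0,\dots,e_{m-1}$, and disjoint sets $H_+,H_-$ of residues. It sends a positive integer $n\equiv i\pmod m$ to $e_in/m$, which must be an integer. We say that $n$ *halts in $H_\pm$* if the first member of its orbit with residue in $H_+\cup H_-$ has residue in $H_\pm$.

These maps simulate two-counter machines. Encode control state $q$ and counters $k,l$ by $2^k3^lp_q$, using distinct primes $p_q\ge5$, and take $m=6\prod_qp_q$. The residue determines the control state and both zero tests, and each instruction multiplies the code by a fixed rational.

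Two-counter machines are universal (Minsky 1967). Hence non-halting is co-r.e.-complete. Also, for one fixed map, no decidable set separates the numbers halting in $H_+$ from those halting in $H_-$.

**Lemma 8.** *Given a Conway map and rationals $\alpha\in(0,\frac12]$ and $\eta>0$, one can compute a rational $\chi\in(0,\eta]$ and a finite rational MDP $\mathcal M$ with state set $J$ and distinguished states $D^-,O^+,O^-$. Writing*
$$(\mathcal Bv)_j=\max_\sigma\sum_{j'}\mathcal M(j'\mid j,\sigma)v_{j'},\qquad S_j(v)=\sum_{k\ge0}\alpha^k(\mathcal B^kv)_j,$$
*the following hold.*

*(i) From $n$ one can compute a rational $v\in[-1,1]^J$ such that $S_{D^-}(v)=0$ if $n$ does not halt, and $S_{D^-}(v)<0$ otherwise.*

*(ii) There are rational $a,b\in[-1,1]^J$ such that, for all $n$ and $y\in[\frac78\chi^{n-1},\chi^{n-1}]$, the difference $S_{O^+}(a+yb)-S_{O^-}(a+yb)$ is positive if $n$ halts in $H_+$ and negative if $n$ halts in $H_-$.*

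*Proof.* Let $\chi\le\min\{\frac14,\eta\}$ be the $m$-th power of a positive rational. Put $K=4/\chi$ and $E=K/(1-\alpha)\le2K$. Let $\mu$ be the $m$-th power of a positive rational, so small that $E\mu^{1/m}\le1$ and $\beta:=\mu/\alpha\le1/(7K)$.

*A switched linear system.* A vector $\xi$ has a constant coordinate $1$, coordinates $B_j,X_j,W_j$ for each residue $j$, a timer $Y$, a debt $D$ and an output $O$. There is a mode *tick* and a mode for each residue $i$. Mode $\sigma$ applies the following linear map $A_\sigma$, which keeps the constant coordinate.

| Coordinate | tick | mode $i$ |
|---|---|---|
| $B_j$ | $B_{j-1}$ | $1$ if $j=1$, else $0$ |
| $X_j$ | $\chi^{e_j/m}X_j$ | $\chi^{e_j/m}$ |
| $W_j$ | $\mu^{e_j/m}W_j$ | $\mu^{e_j/m}$ |
| $Y$ | $Y/\chi$ | $0$ if $i\in H_+\cup H_-$, else $X_i/\chi$ |
| $D$ | $0$ | $EW_i$ |
| $O$ | $0$ | $\pm1$ if $i\in H_\pm$, else $0$ |

The system applies the mode with the largest *score*, where $\mathrm{sc}_{\rm tick}=0$ and $\mathrm{sc}_i=2Y+B_i-2$. Initially, $B,X,W$ have the values in the last column, $O=0$, $D\in[0,1]$, and $Y=\zeta\chi^{n-1}$ with $\zeta\in[\frac78,1]$.

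In the $t$-th configuration, $1\le t\le n$, the vector $B$ indicates $t\bmod m$, and
$$X_j=\chi^{e_jt/m},\qquad W_j=\mu^{e_jt/m},\qquad Y=\zeta\chi^{n-t}.$$
For $t<n$, tick wins. For $t=n$, mode $i\equiv n$ wins with score $2\zeta-1$. This completes a *round* of length $n$.

If $i$ is not halting, a round of length $n'=e_in/m$ begins, with $\zeta=1$ and $D=E\mu^{n'}$. If $i$ is halting, the next configuration has $D>0$, $O=\pm1$ and $Y=0$, and tick wins forever.

Throughout the trajectory $\xi(0),\xi(1),\dots$, the winning score $\mathrm{sc}^*(k)$ exceeds all others by at least $\frac12$. Also $\|\xi(k)\|_\infty\le1$, and $\|A_\sigma\xi(k)\|_\infty\le1/\chi$ for every mode. Since $K/2=2/\chi$, every coordinate $j$ satisfies
$$\max_\sigma\big(K\,\mathrm{sc}_\sigma(\xi(k))\pm(A_\sigma\xi(k))_j\big)=K\,\mathrm{sc}^*(k)\pm\xi_j(k+1).\tag{5}$$

*The MDP.* Its states are $j^+$ and $j^-$ for each coordinate $j$, and its actions are the modes. For state $j^\pm$ and action $\sigma$, write
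$$\beta\big(K\,\mathrm{sc}_\sigma(\xi)\pm(A_\sigma\xi)_j\big)=\sum_lw_l\xi_l.$$
Here $\sum_l|w_l|\le\beta(5K+2K)\le1$. Move to $l^{\operatorname{sign}w_l}$ with probability $|w_l|$. Divide the remaining probability equally between the two states of the constant coordinate.

Let $v_{j^\pm}=\pm\xi_j(0)$. Induction using (5) gives
$$(\mathcal B^kv)_{j^\pm}=\pm\beta^k\xi_j(k)+K\sum_{i<k}\beta^{i+1}\mathrm{sc}^*(i).$$
Summing over $k$ with weights $\alpha^k$,
$$S_{j^\pm}(v)=\pm\sum_k\mu^k\xi_j(k)+E\sum_i\mu^{i+1}\mathrm{sc}^*(i).\tag{6}$$

For (i), start with $\zeta=1$ and $D=E\mu^n$, and apply (6) to $D^-$. A round of length $n'$ starting at time $k$ contributes $-E\mu^{k+n'}$ through its debt. It contributes $+E\mu^{k+n'}$ through its final score. These cancel. The only other term is the negative contribution of the debt created on halting.

For (ii), start with $D=0$ and $Y=y$. Then $v=a+yb$ for fixed $a,b$. By (6), the difference is $2\sum_k\mu^kO(k)$, which has the stated sign. ∎

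**Embedding.** Assume $\theta>\kappa$. Choose rationals $\omega,\omega'\in(1,\theta/\kappa]$ with $\log\omega'/\log\omega$ irrational. For example, take $\frac{N+1}{N}$ and $\frac{N+2}{N+1}$ with $N$ large. Put $\eta=(\omega-1)/2$ and $Q=1+3\omega/\eta$. Choose a rational $p>0$ with
$$p\le\frac1{(Q+1)\omega},\qquad\frac{p\,\theta}{\min\{\gamma_r,\gamma_c\}}\le1-\frac1\theta.$$
Apply Lemma 8 with $\alpha=p^2/2$.

We construct kernels $\delta_r,\delta_c$ with an absorbing sink. Unspecified rewards and costs are zero. For $w\in\{1,\omega,1/\omega,\omega'\}$, a *$w$-link* to a distribution $d$ is the following transition. It proceeds according to $d$ with probability $p/\gamma_r$ under $\delta_r$, and with probability $pw/\gamma_c$ under $\delta_c$. Otherwise it enters the sink.

The two probabilities of proceeding are within a factor $\theta$, and both sink probabilities lie in $[1/\theta,1]$. So Lemma 7 applies to any model built from links, mixtures of links, and certain transitions. We evaluate the payoff under $\delta_r$ and the cost under $\delta_c$.

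Let $\lambda$ be the product of the labels of the links traversed so far. Then $\mathit{Payoff}_\pi-\mathit{Cost}_\pi$ is the value of $\pi$ in an ordinary MDP on pairs (state, $\lambda$). In that MDP, links always proceed, the discount factor is $p$, and the reward is $r-\lambda c$. Since $p\theta<1$, its Bellman operator contracts in the supremum norm with weight $1+\lambda$. Its optimal value $V$ is therefore attained, and is the unique solution of the Bellman equation with growth $O(1+\lambda)$.

Fix rational $a,b\in[-1,1]^J$ and use the following states.

- In $j\in J$, action $\sigma$ is an $\omega$-link to $\mathcal M(\cdot\mid j,\sigma)$. An extra action *stop* enters the sink. Its reward and cost are chosen so that
$$r-\lambda c=\mathrm{st}_j(\lambda):=a_j+2+(Q+b_j)(\lambda-1).$$
- For each $j\in J$, a state $u_j$ has one action. It is an equal mixture of a $(1/\omega)$-link to $u_j$ and a $1$-link to $j$.

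**Lemma 9.** *For $y\in[0,\eta]$,*
$$V(u_j,1+y)=\frac p2\Big(S_j(a+yb)+\frac{2+Qy}{1-\alpha}\Big).$$

*Proof.* Put $\lambda_k=(1+y)\omega^{-k}$ for $k\in\mathbb Z$. We claim that
$$V(j,\lambda_k)=\begin{cases}\mathrm{st}_j(\lambda_k)&k\le0,\\ p^k\big(\mathcal B^k\mathrm{st}(\lambda_0)\big)_j&k\ge0.\end{cases}$$
It suffices to check the Bellman equation.

For $\lambda\ge1$, we have $\lambda\le\mathrm{st}_j(\lambda)\le(Q+1)\lambda$. Continuing is then worth at most $p(Q+1)\omega\lambda\le\lambda$, so stopping is optimal when $k\le0$.

For $k\ge1$, we have $\lambda_k\le1-\eta/\omega$, and so $\mathrm{st}_j(\lambda_k)\le3-(Q-1)\eta/\omega=0$. The best way to continue has the claimed value, which is positive. This proves the claim.

Finally, $V(u_j,\lambda_0)=\sum_{k\ge0}(p/2)^{k+1}V(j,\lambda_k)$. The vector $\mathrm{st}(\lambda_0)$ is $a+yb$ plus the constant $2+Qy$, and $\mathcal B$ commutes with adding constants. ∎

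We can now prove the main theorem.

*Proof of Theorem 1.* Lemma 6 gives (a)⇒(b).

Assume (b). For each number of nodes, the existence of a certifying controller is a first-order sentence over the reals. Hence achievability is semi-decidable, and Lemma 1 gives (c).

For (d), fix a number of nodes sufficient to certify $(\Delta,f_{s_0}(\Delta))$. The controllers of that size that certify the largest payoff at cost $\Delta$ form a nonempty definable set. One of them has algebraic parameters, and its distributions can be sampled with fair coins.

It remains to refute (c) and (d) when $\theta>\kappa$. Both constructions add an initial state with two actions. They are $1$-links to the same state, one with $r=c=M_0$ and the other with $r=c=-M_0$. Here $M_0$ bounds the absolute value of the remaining discounted cost.

With a common continuation, mixing these actions can set the cost to $0$ without changing $\mathit{Payoff}-\mathit{Cost}$. Therefore
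$$\max\{\mathit{Payoff}_\pi:\mathit{Cost}_\pi\le0\}=V(s_0,1),\tag{7}$$
and every policy attaining (7) maximizes $\mathit{Payoff}_\pi-\mathit{Cost}_\pi$.

*Failure of (c).* Let $a$ be the vector from Lemma 8(i), let $b=0$, and link $s_0$ to $u_{D^-}$. By Lemma 9, the value (7) is
$$\alpha S_{D^-}(a)+\frac{2\alpha}{1-\alpha}.$$
Thus $\big(0,2\alpha/(1-\alpha)\big)$ is achievable if and only if $n$ does not halt. With Lemma 1, this gives co-r.e.-completeness. By Lemma 7, the reduction also works for static nature.

*Failure of (d).* Use the fixed map with inseparable halting sets, and take $a,b$ from Lemma 8(ii). Link $s_0$ to $u'$, the first of three new states.

- State $u'$ mixes equally an $\omega'$-link to itself and a $1$-link to $u''$.
- State $u''$ mixes equally a $(1/\omega)$-link to itself and a $1$-link to $u^*$.
- State $u^*$ has actions $+$ and $-$, which are $1$-links to $u_{O^+}$ and $u_{O^-}$.

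Suppose a planner is exact for $\Delta=0$. The numbers $\omega'^k\omega^{-l}$ with $k,l\ge0$ are dense in $(0,\infty)$. Given $n\ge2$, we can therefore find $k,l$ with
$$\omega'^k\omega^{-l}-1\in\big[\tfrac78\chi^{n-1},\chi^{n-1}\big]\subseteq[0,\eta].$$
Feed the planner the state sequence that loops $k$ times in $u'$, loops $l$ times in $u''$, and reaches $u^*$. Simulate all coin sequences in parallel until one produces an action at $u^*$.

This run has positive probability, so the action must be optimal for $V$. By Lemmas 8(ii) and 9, it is $+$ if $n$ halts in $H_+$ and $-$ if $n$ halts in $H_-$. This decides a separating set, a contradiction. ∎

### A.4 Static Nature

*Proof of Theorem 2.* For $\theta=1$ nature has no choice, and Theorem 1 applies. For $\theta>1$ and $\gamma_r=\gamma_c$, the reduction above applies. Assume now that $\theta>1$ and $\gamma_r\ne\gamma_c$, and put $\gamma=\gamma_r^2$.

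*Step 1: two kernels and one reward.* Choose a rational $\theta_1>1$ with $\theta_1^2\le\theta$. Run the reduction for (c) with ratio $\theta_1$ and both discount factors equal to $\gamma$, without applying Lemma 7. Subtract the payoff threshold from the rewards at $s_0$, and negate the costs.

We obtain kernels $\delta_1,\delta_2$ and rewards $r_1(s,a),r_2(s,a)$. It is undecidable whether one policy has nonnegative value for both $(\delta_1,r_1)$ and $(\delta_2,r_2)$.

Split the sink into two absorbing states. Divide the mass entering it in proportion $1:1$ under $\delta_1$ and $\theta_1:1$ under $\delta_2$. The kernels are now within a factor $\theta$, and their rows differ at every non-sink state.

Distinct probability vectors are linearly independent. So there is a single rational reward $r(s,a,t)$ whose mean under $\delta_i$ is $r_i(s,a)$ for both $i$. Let $\mathcal N$ be the interval model with this reward and endpoints $\delta_1,\delta_2$. Write $J_\pi(\delta)$ for the $\gamma$-discounted value of $\pi$ under a kernel $\delta$ of $\mathcal N$.

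*Step 2: a penalty for other kernels.* Let
$$d_i(\delta)=\sum_{s,a}\|\delta(s,a)-\delta_i(s,a)\|_1.$$
On the kernels of $\mathcal N$, both functions are affine, and their sum is a constant $d>0$. Changing the kernel one time step at a time gives
$$|J_\pi(\delta)-J_\pi(\delta_i)|\le M_1d_i(\delta),\qquad M_1=\max|r|/(1-\gamma)^2.$$
The penalty $\Pi=2M_1d_1d_2/d$ vanishes at $\delta_1,\delta_2$ and is at least $M_1\min\{d_1,d_2\}$. Hence
$$\min_\delta\big(J_\pi(\delta)+\Pi(\delta)\big)=\min_{i=1,2}J_\pi(\delta_i).\tag{8}$$

One sample from each row gives an unbiased estimate of $d_1$, and a second gives an independent unbiased estimate of $d_2$. So $\Pi(\delta)$ is the expected leaf label of a finite *sampling tree*. Each internal node of the tree names a row and branches on a sample from it.

*Step 3: a timed model.* We realize (8) in a model whose available moves depend on time. A round has two steps. First the agent moves deterministically from a *control state* to a *chance state*. The chance state has one action, which leads to a control state. A round thus discounts rewards by $\gamma$.

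Each row $(s,a)$ of $\mathcal N$ has exactly one chance state $o_{s,a}$, which carries its intervals and the rewards $r(s,a,t)/\gamma_r$. All other chance states have exact probabilities. The control states are the states of $\mathcal N$, a new initial state, a state $w_*$, and a state $w_v$ for each node $v$ of the sampling tree.

Give the internal nodes distinct positive even times $\tau(v)$, increasing along branches. Take $N>\max_v\tau(v)+2$. The moves are as follows.

- In round $0$, a fair coin leads to $w_*$ or $w_{\rm root}$.
- In round $\tau(v)$, state $w_v$ passes through the chance state of the row named by $v$.
- In round $\tau(v)+1$, each possible outcome $t$ moves to $w_{v'}$, where $v'$ is the corresponding child of $v$.
- From round $N$ on, $w_*$ moves to the initial state of $\mathcal N$, and the states of $\mathcal N$ have their original choices. Each leaf state receives a payment and enters a sink.
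- In all other cases, the control state is unchanged.

Choose each leaf payment so that the total discounted reward on its branch is $\gamma^{N+1}$ times the leaf label.

The agent has choices only on the branch through $w_*$, where it has seen none of the tree's samples. A static nature uses the same rows on both branches. The value is therefore
$$\tfrac12\gamma^{N+1}\big(J_\pi(\delta)+\Pi(\delta)\big).$$
By (8), it is undecidable whether some policy makes this nonnegative for all $\delta$.

*Step 4: the constraint enforces the clock.* The moves in round $t$ depend only on the state and on $\min\{t,N\}$. To remove the dependence on time, let the agent *declare* any $\tau\in\{0,\dots,N\}$ in each round and make a move available at time $\tau$.

Put $k=(\gamma_c/\gamma_r)^2\ne1$. Declaration $\tau$ adds reward $-Mk^{2\tau}$ and cost $-2Mk^\tau$. There are no other costs. In round $t$, the declaration contributes
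$$\gamma^tM\big(k^{2t}-(k^t-k^\tau)^2\big)$$
to payoff minus cost. The truthful declaration $\min\{t,N\}$ beats every other by at least $\gamma^tMg^2$, where $g>0$ is the least gap among $k^0,\dots,k^N$.

Let $\Delta$ and $\rho$ be the total discounted cost and reward of the truthful declarations. They are rational constants. A solution of the timed model, played truthfully, achieves $(\Delta,\rho)$.

Conversely, suppose $\pi$ achieves $(\Delta,\rho)$. Let $\pi'$ imitate it until the round $t$ in which it would first lie, and play truthfully from that round on. This loses at most $\gamma^tM_2$ of the timed model's rewards, for a computable $M_2$ independent of $M$. It gains at least $\gamma^tMg^2$ from the declarations.

Take $M\ge M_2/g^2$. Under every kernel, payoff minus cost for $\pi'$ is then at least that for $\pi$, and hence at least $\rho-\Delta$. So $\pi'$ has nonnegative value in the timed model under every kernel. The final CMDP is $\theta$-narrow, which completes the reduction. ∎

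### A.5 Several Constraints

*Proof of Theorem 3.* For $\theta>\kappa$, apply Theorem 1 to the two closest discount factors and make the other objectives zero.

Let $\theta<\kappa$. Negate the costs, so that all worst-case values $V_1,\dots,V_k$ are maximized. By compactness, an achievable vector is achieved by a Pareto-optimal policy $\pi$. All natures have the same supports, so we may ignore histories that a policy reaches with probability zero.

We maintain a set $I$ of objectives, a time $N$, and nonempty action sets $\mathcal A'(s)$. Let $\Sigma$ be the class of policies that agree with $\pi$ before time $N$ and use only $\mathcal A'$ from then on. The invariant is that $\pi\in\Sigma$ and that each $V_j$ with $j\notin I$ is constant on $\Sigma$. Initially $I$ contains all objectives, $N=0$, and $\mathcal A'=\mathcal A$.

Suppose $I\ne\emptyset$. The class $\Sigma$ is closed under mixing, so its achievable set in the coordinates $I$ is convex. By Pareto optimality, $\pi$ maximizes $\sum_{j\in I}w_jV_j$ over $\Sigma$ for some nonzero $w\ge0$. Let $i$ have the largest discount factor among the indices with $w_i>0$.

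Let $V^*$ solve the robust Bellman equation for objective $i$ with actions $\mathcal A'$. Let $\mathcal A''$ consist of the maximizing actions. Every other action of $\mathcal A'$ falls short by at least some $g>0$. Every policy using only $\mathcal A''$ has worst-case value $V^*$.

For $N'\ge N$, let $\tau$ be the first time at or after $N'$ when $\pi$ selects an action outside $\mathcal A''$. Let $\pi'\in\Sigma$ imitate $\pi$ before $\tau$ and use only $\mathcal A''$ from $\tau$ on. Let $\nu$ be worst for objective $i$ against $\pi'$ before time $N'$, and let it choose Bellman minimizers for $V^*$ afterwards. Telescoping the Bellman equation gives
$$V_i(\pi')-V_i(\pi)\ge g\,\mathbb E^{\pi,\nu}[\gamma_i^\tau],$$
where $\gamma_i^\infty=0$.

For $j\ne i$ with $w_j>0$, let $\nu_j$ be worst for objective $j$ against $\pi'$. A history of length $n$ is at most $\theta^n$ times as likely under $\nu_j$ as under $\nu$. Also $\gamma_j\le\gamma_i/\kappa$. If $M$ bounds the difference between any two discounted returns, then
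$$V_j(\pi)-V_j(\pi')\le M\,\mathbb E^{\pi,\nu_j}[\gamma_j^\tau]\le M(\theta/\kappa)^{N'}\,\mathbb E^{\pi,\nu}[\gamma_i^\tau].$$

For large $N'$, these inequalities contradict the optimality of $\pi$ unless $\tau=\infty$ almost surely. So the invariant holds for $I\setminus\{i\}$, $N'$ and $\mathcal A''$.

After $k$ such steps, all objectives are constant on $\Sigma$. This class contains a policy with a deterministic stationary tail. For each $N$ and each such tail, the existence of an achieving policy is a first-order sentence over the reals. Achievability is thus semi-decidable, and Lemma 1 makes it decidable. ∎
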